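# A Critical Missing Rate in Sparse Transition Matrix Estimation for Vector Autoregressive Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A vector autoregressive process with $p$ covariates, each influenced by at most $s$ others, can be identified from a complete trajectory of length polynomial in $s$ and $\log p$, even when its transient gain is polynomial in $p$. We determine when this remains possible if each entry is missing independently with probability $\delta$. For transition matrices with row norms at most $R$ and spectral norm at most $L$, there is a sharp transition at
$$\delta_c=\frac{1}{1+R^2(1-L^{-2})_+}.$$
Below $\delta_c$, a trajectory of length polynomial in $s$ and $\log p$ suffices, and the complete-data error rate is attained up to logarithmic factors. Above $\delta_c$, every estimator needs a trajectory of length exponential in $\min\{s,\log p\}$. This holds even for stable systems with standard Gaussian innovations and a single unknown entry. The upper bound alternates between filtering and bias-corrected regression. The lower bound uses a tree along which uncertainty about the missing entries is amplified. Both arguments reduce to the minimum of the same scalar quadratic.

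## 1 Introduction

Consider the $p$-dimensional autoregressive process
$$w_{t+1}=B_0w_t+\epsilon_t,\qquad t=0,\dots,n-1,\qquad w_0=0, \tag{1}$$
where $n\ge3$ and every row of $B_0$ has at most $s$ nonzero entries. For $t=1,\dots,n$ we observe a mask $M_t$ and the vector
$$\bar w_t=M_tw_t. \tag{2}$$
The masks are diagonal matrices, independent of the process. Their diagonal entries are i.i.d., equal to $0$ with probability $\delta$ and to $1$ with probability $q=1-\delta$. We wish to estimate $B_0$.

Jalali and Willett [JW18] studied this problem and stressed two points. First, one should not assume $\|B_0\|_2<1$, because many stable systems violate that condition. Second, the harm done by missing data should depend on how the covariates influence one another, and not only on the number of influences. Their guarantee, however, deteriorates polynomially with the gain of the system. Once $\|B_0\|_2>1$, this gain can be a power of $p$, and the guarantee then no longer gives a sample size logarithmic in the dimension. This leaves a basic question: *for which dynamics, and for how much missing data, is high-dimensional estimation possible at all?*

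We show that the answer is governed by an explicit critical missing rate. Section 2 states the result and Section 3 discusses it. Section 4 constructs and analyzes an estimator that works below the critical rate, using two concentration results from Section 5. Section 6 proves that no estimator works above it.

### 1.1 Prior Art and New Challenges

Loh and Wainwright [LW12] introduced a bias-corrected LASSO for missing covariates, and [JW18] analyzed it for (1)–(2). Rao et al. [RJEG17] and Dalle and De Castro [DD21] use corrected autocovariances. The latter give nearly matching upper and lower bounds when $\|B_0\|_2$ is bounded away from one from below. Recently, Ruwanpathirana, Tyagi and Wang [RTW26] treated general convex constraints, with a sample size proportional to $(\sum_t\|B_0^t\|_2)^4/q^4$. All these guarantees depend polynomially on a measure of the gain, and none singles out a critical $\delta\in(0,1)$.

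With complete data, large gain and slow mixing are known to be largely harmless [SMT+18]. Tsiamis and Pappas [TP21] found systems that are exponentially hard to learn because some states are barely excited. In our hard instances every state is directly excited, and the complete-data problem is easy.

Critical loss rates are classical in Kalman filtering with a *known* system [SSF+04]. When whole state vectors are lost, the threshold is $\delta\rho(B_0)^2=1$, where $\rho$ is the spectral radius. A stable system therefore has no such threshold. Our transition concerns identification and occurs even when $\rho(B_0)=0$.

The main challenge for an upper bound is that replacing a missing entry by zero creates noise as large as the state. We instead center the correction at a prediction of the state, as in augmented inverse probability weighting [RRZ94]. The prediction must be learned from the same trajectory. Its errors are heavy-tailed, and errors in different rows of the learned matrix can add up coherently.

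We borrow several other ideas. The second-moment recursion for our filter is of the type used in [SSF+04]. We select estimates by pairwise comparisons, following Le Cam and Birgé [Bir06]. Proposition 5 is related to the ridge leverage bounds of [AKM+19], and the lower bound is in the spirit of the Kesten–Stigum threshold on trees [KS66].

### 1.2 Matrix Quantities

We write $B'$ for the transpose, $\odot$ for the entrywise product and $\|B\|_2$ for the spectral norm. The largest $\ell_2$ and $\ell_1$ norms of a row are $\|B\|_{2\to\infty}$ and $\|B\|_{\infty\to\infty}$. For $0<R\le L<\infty$ and $1\le s\le p$, define
$$\mathcal B=\{B\in\mathbb R^{p\times p}:\ \text{each row has at most } s \text{ nonzero entries},\ \|B\|_{2\to\infty}\le R,\ \|B\|_2\le L\}.$$

We say that $B$ has *gain at most* $G\geq 1$ if $\|B^t\|_2\le G$ for $0\le t\le n$, and we set
$$\Lambda=\log(npG).$$
For stable $B$, Cauchy's formula shows that one can take $G$ to be
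$$\vartheta_1(B)=\max_{|z|=1}\|(I-Bz)^{-1}\|_2,$$
the quantity used in [JW18]. Our definition also allows unit roots.

Throughout, the innovations are independent and centered, with a common unknown covariance $\Sigma_\epsilon\succeq I$. The stacked vector $\epsilon=(\epsilon_0,\dots,\epsilon_{n-1})$ has the *convex concentration property* [Ada15]: for every convex 1-Lipschitz function $f$ and every $a>0$,
$$\mathbb P\big[|f(\epsilon)-\mathbb Ef(\epsilon)|\ge a\big]\le2e^{-a^2/c_\epsilon^2}. \tag{3}$$
Gaussian innovations with bounded covariance satisfy (3), as do innovations with independent bounded entries. The letters $c,C$ denote positive constants that depend only on $\delta,R,L,c_\epsilon$ and may change from line to line.

### 1.3 Salient Characteristics of the Model

For $0<\delta<1$, put $r=\delta/q$ and consider the quadratic
$$\varphi(g)=(1-g)^2L^2+g^2rR^2. \tag{4}$$
Its minimizer and minimum are
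$$g_*=\frac{L^2}{L^2+rR^2},\qquad \mathcal R=\mathcal R(\delta,R,L)=\Big(\frac1{L^2}+\frac{1-\delta}{\delta R^2}\Big)^{-1}.$$
The number $\mathcal R$ measures how much uncertainty about the state can grow in one time step. It is less than one exactly when $\delta<\delta_c$, and greater than one exactly when $\delta>\delta_c$, where
$$\delta_c=\frac1{1+R^2(1-L^{-2})_+}. \tag{5}$$

Let $\kappa=\varphi(1)/\mathcal R=1+rR^2/L^2$. When $\delta<\delta_c$, let $m$ be the smallest positive integer such that
$$\mu:=\mathcal R\,\kappa^{1/m}<1. \tag{6}$$
Both $m$ and $\mu$ depend only on $\delta,R,L$.

## 2 Main Results

**Theorem 1 (main result).** *Fix $0<R\le L$ and $0<\delta<1$.*

*(a) Suppose $\delta<\delta_c$ and $n\ge Cs^{2m+1}\Lambda^{11}$. There is a randomized estimator such that, for every $B_0\in\mathcal B$ with gain at most $G$, with probability at least $1-1/(np)$,*
$$\|\hat B-B_0\|_{2\to\infty}^2\le C\,\frac{s\Lambda^7}{n}.$$

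*(b) Suppose $\delta>\delta_c$, $p\ge s\ge C$ and $\epsilon_t\sim\mathcal N(0,I)$. For every $n$ and every estimator, possibly randomized, there is a nilpotent $B_0\in\mathcal B$ with $\vartheta_1(B_0)\le p$ such that, with probability at least $3/8$,*
$$\max_{i,j}|(\hat B-B_0)_{ij}|^2\ge c\,\min\Big\{1,\ \frac{e^{c\min\{s,\log p\}}}{n}\Big\}.$$

*(c) For every $\delta$, including $\delta=0$, suppose $n\ge Cq^{-2s-1}s^2\Lambda^3$. There is an estimator such that, for every $B_0\in\mathcal B$ with gain at most $G$, with probability at least $1-1/(np)$,*
$$\|\hat B-B_0\|_{2\to\infty}^2\le Cq^{-2s-1}\,\frac{s\Lambda}{n}.$$

Part (c) supplies the complete-data benchmark. It also shows that an exponential in $s$ is the right form for (b) when $s\le\log p$. The three parts give the following dichotomy.

**Corollary 2.** *Let $s=\lceil\log p\rceil$ and $\epsilon_t\sim\mathcal N(0,I)$, and fix a sufficiently small $\eta>0$. Let $n^*$ be the least $n$ for which some estimator achieves $\|\hat B-B_0\|_{2\to\infty}\le\eta$ with probability at least $2/3$, for all stable $B_0\in\mathcal B$ with $\vartheta_1(B_0)\le p$. For large $p$,*
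$$n^*\le(\log p)^C\quad\text{if }\delta<\delta_c,\qquad\qquad p^c\le n^*\le p^C\quad\text{if }\delta>\delta_c.$$

The estimators use $\delta,s,R,L,G$, but not $\Sigma_\epsilon$. They search exhaustively over a finite set, and we make no claim of computational efficiency.

## 3 Remarks on the Main Quantities

### 3.1 The Support

The bound $R$ limits the total influence on one covariate. The bound $L$ also limits the influence shared by many covariates. The two terms of (4) are the costs of shared and of individual errors, respectively.

When $R=L>1$, we have $\delta_c=L^{-2}$ and $g_*=q$. In the filter of Section 4, this weight amounts to replacing each missing entry by its prediction. As $L\to\infty$ with $R$ fixed, $\delta_c$ decreases to $1/(1+R^2)$ and $g_*\to1$, which corresponds to inverse probability weighting. For every $L$, we have $m=1$ when $\delta<1/(1+R^2)$.

### 3.2 Dependence on the Dimension and the Gain

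Below $\delta_c$, both $p$ and $G$ enter only through their logarithms. The rate $s/n$ cannot be improved by more than logarithmic factors. Indeed, $\mathcal B$ contains ordinary regression of one covariate on white noise covariates, to which the complete-data lower bounds of [RWY11] apply.

Above $\delta_c$, no sample size polynomial in $s$, $\log p$ and $\log\vartheta_1$ suffices. The instances in Section 6 require at least a constant multiple of $\vartheta_1^{\,c}$ samples. Thus polynomial dependence on the gain, as in [JW18, RTW26], is avoidable below $\delta_c$ and unavoidable above it.

### 3.3 The Price of Avoiding a Restrictive Assumption

If $L\le1$, then $\delta_c=1$. The transition is therefore invisible under the usual assumption $\|B_0\|_2<1$. It appears as soon as $L>1$. For example, take $R=1$. Every fixed missing rate is tolerable when $L=1$, whereas $\delta_c=4/7$ when $L=2$.

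## 4 Estimation Error Below the Critical Rate

In Sections 4 and 5 we assume the hypotheses of Theorem 1(a). The estimator runs in rounds. Each round predicts the state using the previous estimate, and then regresses with a correction centered at this prediction. Define
$$D=s\Lambda,\quad J=\lceil2\Lambda\rceil+2,\quad W=1+\Big\lceil\frac{4\Lambda}{\log(1/\mu)}\Big\rceil,\quad N=\frac n{JW},\quad V=1+\frac{\kappa R^2}{\sqrt\mu\,(1-\sqrt\mu)}.$$
Note that $N\ge cn/\Lambda^2\ge D$. We use the nonincreasing weights
$$\alpha_t=\min\{1,e^{-(t-n/2)/h}\},\qquad h=\lfloor n/(4\Lambda)\rfloor,$$
and write $x_t=\alpha_tw_t$. Candidate rows come from the grid
$$\mathcal G=\{b\in(e^{-4\Lambda}\mathbb Z)^p:\ \|b\|_0\le s,\ \|b\|_2\le R\}.$$
Its size is at most $(p(2R+1)e^{4\Lambda})^s\le e^{5D}$.

### 4.1 The Estimator

**Windows.** Set $w_t=\epsilon_t=0$ for $t<0$. For $t\le0$, set $\bar w_t=0$ and draw artificial masks. Draw i.i.d. labels $\gamma_t$, equal to each of $1,\dots,J$ with probability $1/(2JW)$ and to $0$ otherwise. The *anchors* of round $j$ are
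$$\mathcal T_j=\{1\le t<n:\ \gamma_t=j,\ \gamma_{t-1}=\dots=\gamma_{t-W}=0\}.$$
The *window* of an anchor $t$ is $\{t-W+1,\dots,t+1\}$. All windows, over all rounds, are disjoint.

Start from $A_0=0$. Round $j$ receives $A=A_{j-1}\in\mathcal B$ and performs three steps.

**Filtering.** For each $t\in\mathcal T_j$, let $t_0=t-W+1$. Set $g_\tau=1$ if $m$ divides $\tau-t_0$, and $g_\tau=g_*$ otherwise. Compute
$$\hat w_{t_0}=0,\qquad \hat w_{\tau+1}=A\Big(\hat w_\tau+\frac{g_\tau}q(\bar w_\tau-M_\tau\hat w_\tau)\Big),\qquad t_0\le\tau<t. \tag{7}$$
Steps with weight $g_*$ contract the variance. Steps with weight $1$ prevent the errors in different rows of $A$ from accumulating.

Let $K_\tau=I-g_\tau M_\tau/q$ and $\Phi_\tau=(AK_{t-1})\cdots(AK_{\tau+1})A$, with $\Phi_{t-1}=A$. Denote the $l$-th row of $\Phi_\tau$ by $\Phi_{\tau,l}$. Define the observable error scales $\nu_t\in[1,\infty)^p$ by
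$$\nu_{t,l}^2=1+\sum_{\tau=t_0}^{t-1}\mu^{-(t-\tau)/2}\|\Phi_{\tau,l}\|_2^2.$$

**Comparing.** Put $z_t=\hat w_t+(\bar w_t-M_t\hat w_t)/q$. The corrected loss for row $i$ is
$$\ell_{t,i}(b)=(\bar w_{t+1,i}-b'z_t)^2-\delta\,\|b\odot(z_t-\hat w_t)\|_2^2.$$
When $\hat w_t=0$, this is the correction of [LW12, JW18]. For $b,\tilde b\in\mathcal G$, let
$$T_i(b,\tilde b)=\sum_{t\in\mathcal T_j}\omega_t\,\alpha_t^2\big[\ell_{t,i}(b)-\ell_{t,i}(\tilde b)\big].$$
Here $\omega_t=\omega_t(i,b,\tilde b)$ is the indicator that $w_{t+1,i}$ is observed and that
$$\|\nu_t\odot v\|_2^2\le4V\|v\|_2^2\quad\text{for both }v=\tilde b-b\text{ and }v=\tilde b+b. \tag{8}$$
In particular, $T_i(b,\tilde b)=-T_i(\tilde b,b)$.

**Selecting.** Among the matrices in $\mathcal B$ with rows $a_1,\dots,a_p\in\mathcal G$, let $A_j$ minimize
$$\max_i\ \max_{\tilde b\in\mathcal G}\ T_i(a_i,\tilde b), \tag{9}$$
breaking ties in a fixed order. The output is $\hat B=A_J$.

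### 4.2 Restricted Eigenvalue Condition

We measure the error of a matrix by
$$\mathcal E(A)=\|A-B_0\|_{2\to\infty}+\max_{t\le n}\|(A-B_0)x_t\|_\infty.$$
Obtain $B^\circ$ by rounding the entries of $(1-pe^{-4\Lambda}/L)B_0$ toward zero, to multiples of $e^{-4\Lambda}$. Rounding changes the spectral norm by at most $pe^{-4\Lambda}$. Hence $B^\circ\in\mathcal B$, its rows $b_i^\circ$ lie in $\mathcal G$, and $\|B^\circ-B_0\|_{2\to\infty}\le2pe^{-4\Lambda}$. Define
$$\xi_{t,i}=\alpha_t\big(w_{t+1,i}-(b_i^\circ)'w_t\big),\qquad F_j(u)=\sum_{t\in\mathcal T_j}(u'x_t)^2.$$

From now on, *with high probability* means with failure probability at most $Ce^{-3\Lambda}$.

**Lemma 3.** *With high probability over the trajectory and the labels, the following hold for all $j\le J$, $i\le p$ and $u=b_i^\circ-b$ with $b\in\mathcal G$.*

- **(C1)** *$\|w_t\|_2\le e^\Lambda$ and $\|B_0^k\epsilon_t\|_\infty\le C\sqrt\Lambda$ for all $t$ and $0\le k<m$. Consequently, $\mathcal E(B^\circ)\le1/n$ and $|\xi_{t,i}|\le C\sqrt\Lambda$.*
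- **(C2)** *$|\mathcal T_j|\le N$, $\ \|u\|_2^2\le CF_j(u)/N$, and $\ \max_{t\le n}(u'x_t)^2\le CD\Lambda F_j(u)/N$.*
- **(C3)** *$\big|\sum_{t\in\mathcal T_j}(u'x_t)\xi_{t,i}\big|\le C\sqrt{D(1+F_j(u))}$.*

The proof is in Appendix A. The last inequality in (C2) takes the place of mixing. It says that a row which predicts well on one round's anchors predicts well, after weighting, at all times.

### 4.3 Deviation Bound

Let $\mathcal F_j$ be generated by the trajectory, the labels, and the masks in the windows of rounds before $j$. Then $A_{j-1}$ is $\mathcal F_j$-measurable. Given $\mathcal F_j$, the masks in the windows of round $j$ are still i.i.d. For a large constant $C_0$, put
$$X_j=s^{(m-1)/2}\mathcal E(A_j),\qquad\sigma_j=C_0\Lambda(1+X_{j-1}).$$

**Lemma 4.** *Condition on $\mathcal F_j$ and suppose (C1)–(C3) hold. With high probability, for all $i$ and all $b\in\mathcal G$,*
$$T_i(b,b_i^\circ)\ge\frac q{32}F_j(b_i^\circ-b)-\Xi_j,\qquad \Xi_j=C\min\big\{\sigma_j^4D,\ \sigma_j^2\sqrt{ND}\big\}.$$

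The proof is in Appendix B. The second term in the minimum makes the iteration contract, and the first gives the final rate.

**Proof of Theorem 1(a).** The conclusions of Lemmas 3 and 4 hold in all rounds, except with probability $C(J+1)e^{-3\Lambda}\le1/(np)$. Work on this event.

By antisymmetry and Lemma 4, the objective (9) is at most $\Xi_j$ at $B^\circ$. It is therefore at most $\Xi_j$ at $A_j$, so each row $a_i$ of $A_j$ satisfies $T_i(a_i,b_i^\circ)\le\Xi_j$. A second use of Lemma 4 gives
$$F_j(b_i^\circ-a_i)\le C\,\Xi_j\qquad\text{for all }i. \tag{10}$$
By (C1), (C2) and the triangle inequality,
$$\mathcal E(A_j)\le\frac1n+C\sqrt{\frac{D\Lambda\,\Xi_j}N}\le\frac1n+C\sigma_j\Big(\frac{D^3\Lambda^2}N\Big)^{1/4}.$$
Multiply by $s^{(m-1)/2}\le n^{1/4}$ and use the assumption on $n$:
$$X_j\le\frac14+C(1+X_{j-1})\Big(\frac{s^{2m+1}\Lambda^{11}}n\Big)^{1/4}\le\frac12+\frac{X_{j-1}}4.$$
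Initially $X_0\le n^{1/4}R(1+e^\Lambda)\le e^{2\Lambda}$. Hence $X_{J-1}\le\frac23+4^{-(J-1)}e^{2\Lambda}\le1$, and so $\sigma_J\le2C_0\Lambda$. Finally, (10) and (C2) give
$$\|A_J-B_0\|_{2\to\infty}^2\le\frac2{n^2}+\frac{C\sigma_J^4D}N\le C\frac{s\Lambda^7}n.\qquad\blacksquare$$

## 5 Concentration of the Trajectory and the Filter

Besides the inequalities of Hoeffding and Bernstein, we use two standard facts. Each holds with probability at least $1-e^{-a}$, for any $a>0$.

First, if $Y_k\in[0,b]$ are independent, then
$$\sum_kY_k\ge\frac12\sum_k\mathbb EY_k-ab. \tag{11}$$
This follows from $\mathbb Ee^{-Y_k/b}\le e^{-\mathbb EY_k/(2b)}$ and Markov's inequality.

Second, suppose $\mathbb E[e^{\lambda Y_k}\mid\text{past}]\le e^{\lambda^2v_k/2}$ for all real $\lambda$, with $v_k$ predictable. Put $v=\sum_kv_k$. The scalar case of [APS11, Theorem 1] gives
$$\Big(\sum_kY_k\Big)^2\le(1+v)\big(2a+\log(1+v)\big). \tag{12}$$

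Our first result says that the energy of an autoregression cannot concentrate at a single time, except near the end of the trajectory. It requires no stability.

**Proposition 5.** *Fix $u\ne0$, integers $1\le t\le T\le n$, and $d$ with $5c_\epsilon^2\le d\le T/2$. Let $y=(u'w_1,\dots,u'w_T)'$. With probability at least $1-4e^{-d/(16c_\epsilon^2)}$,*
$$\|y\|_2^2\ge\frac{T\|u\|_2^2}{8(1+L)^2}\qquad\text{and}\qquad y_t^2\le\frac{9d}{T-t+1}\|y\|_2^2.$$

**Proof.** Write $y=\Psi\mathfrak e$, where $\mathfrak e$ stacks $\Sigma_\epsilon^{-1/2}\epsilon_0,\dots,\Sigma_\epsilon^{-1/2}\epsilon_{T-1}$. The matrix $\Psi$ is block lower triangular and Toeplitz. Let $\Gamma=\Psi\Psi'$ be the covariance of $y$.

The map from $(w_1,\dots,w_T)$ to $(\epsilon_0,\dots,\epsilon_{T-1})$ has norm at most $1+L$. Since $\Sigma_\epsilon\succeq I$, it follows that $\Gamma\succeq\lambda_0I$ with $\lambda_0=\|u\|_2^2/(1+L)^2$. Choose $\lambda>0$ so that $P=\Gamma(\Gamma+\lambda I)^{-1}$ has trace $d$. Then $d\ge T\lambda_0/(\lambda_0+\lambda)$, which gives
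$$\lambda d\ge\lambda_0T/2. \tag{13}$$

Since $P=\Psi(\Psi'\Psi+\lambda I)^{-1}\Psi'$, we have
$$P_{\tau\tau}=\max_{v\ne0}\frac{(\Psi v)_\tau^2}{\|\Psi v\|_2^2+\lambda\|v\|_2^2}.$$
Prepend a zero block to $v$ and delete its last block. This delays $\Psi v$ by one step and does not increase the denominator. Thus $P_{\tau\tau}$ is nondecreasing in $\tau$, and so
$$P_{tt}\le d/(T-t+1). \tag{14}$$

The function $f=\|(\Gamma+\lambda I)^{-1/2}y\|_2$ is convex and 1-Lipschitz in $\epsilon$, and $\mathbb Ef^2=d$. By (3), its variance is at most $2c_\epsilon^2$, so $\mathbb Ef\ge\frac34\sqrt d$. Hence, except with probability $2e^{-d/(16c_\epsilon^2)}$,
$$\|y\|_2^2\ge\lambda f^2\ge\lambda d/4.$$
Together with (13), this proves the first claim.

For the second, write $y_t=(Py)_t+((I-P)y)_t$. As $P^2\preceq P$, the first term is at most $\sqrt{P_{tt}}\|y\|_2$ in absolute value. The second is a linear form in $\mathfrak e$ with squared coefficient norm
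$$\lambda^2\big[\Gamma(\Gamma+\lambda I)^{-2}\big]_{tt}\le\lambda P_{tt}.$$
By (3), except with probability $2e^{-d/c_\epsilon^2}$, its absolute value is at most $\sqrt{\lambda dP_{tt}}\le2\sqrt{P_{tt}}\|y\|_2$. Now apply (14). $\blacksquare$

The next result is where the condition $\delta<\delta_c$ is used.

**Proposition 6.** *Condition on $\mathcal F_j$ and suppose (C1) holds. Then $\mathbb E\nu_{t,l}^2\le V$ for all $t\in\mathcal T_j$ and $l\le p$. Moreover, with high probability, for all such $t$ and $l$,*
$$\alpha_t\,|w_{t,l}-\hat w_{t,l}|\le\sigma_j\,\nu_{t,l}.$$

**Proof.** Fix an anchor $t$ and write $A=A_{j-1}$. The diagonal matrix $Z_\tau=I-M_\tau/q$ has independent centered diagonal entries of variance $r$. We have $K_\tau=(1-g_\tau)I+g_\tau Z_\tau$.

*Second moments.* Say that a positive semidefinite matrix $S$ has *size at most $a$* if $S\preceq aL^2I$ and its diagonal entries are at most $aR^2$. For such $S$,
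$$\mathbb E[K_\tau SK_\tau]=(1-g_\tau)^2S+g_\tau^2\,r\operatorname{diag}(S)\preceq a\,\varphi(g_\tau)I.$$
Since $A\in\mathcal B$, the matrix $AA'$ has size at most $1$, and $A\,\mathbb E[K_\tau SK_\tau]A'$ has size at most $a\varphi(g_\tau)$.

Put $k=t-\tau$. Among $k-1$ consecutive steps, at most $(k-1)/m+1$ have weight $1$. Independence of the masks therefore gives
$$\mathbb E\|\Phi_{\tau,l}\|_2^2\le R^2\prod_{\tau<\tau'<t}\varphi(g_{\tau'})\le R^2\,\mathcal R^{k-1}\kappa^{(k-1)/m+1}=\kappa R^2\mu^{k-1}.$$
Multiplying by $\mu^{-k/2}$ and summing over $k\geq1$ proves $\mathbb E\nu_{t,l}^2\le V$.

*The mean error.* Let $e_\tau=w_\tau-\hat w_\tau$ and $f_\tau=\epsilon_\tau+(B_0-A)w_\tau$. By (7), $e_{\tau+1}=AK_\tau e_\tau+f_\tau$. The conditional mean $\bar e_\tau=\mathbb E[e_\tau\mid\mathcal F_j]$ satisfies
$$\bar e_{t_0}=w_{t_0},\qquad\bar e_{\tau+1}=(1-g_\tau)A\bar e_\tau+f_\tau.$$
This recursion forgets its past at each step of weight $1$, including the first step. So for $\tau>t_0$, there is some $k_\tau<m$ with
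$$\bar e_\tau=\sum_{k=0}^{k_\tau}(1-g_*)^kA^kf_{\tau-1-k}.$$

To bound the summands, decompose
$$A^kf_\tau=B_0^k\epsilon_\tau+(A^k-B_0^k)\epsilon_\tau+A^k(B_0-A)w_\tau.$$
Both $A$ and $B_0$ have $\infty\to\infty$ norm at most $\sqrt sR$. By telescoping,
$$\|A^k-B_0^k\|_{\infty\to\infty}\le k(\sqrt sR)^{k-1}\sqrt{2s}\,\mathcal E(A).$$
Also $\alpha_t\|(B_0-A)w_\tau\|_\infty\le\mathcal E(A)$ for $\tau\le t$, because the weights are nonincreasing. With (C1), we obtain
$$\alpha_t\|\bar e_\tau\|_\infty\le E:=C\sqrt\Lambda\,(1+X_{j-1})\qquad(t_0<\tau\le t), \tag{15}$$
where we take $E\ge1$. For the initial time, the choice of $W$ gives
$$\|\bar e_{t_0}\|_\infty^2\le e^{2\Lambda}\le\mu^{-(t-t_0)/2}. \tag{16}$$

*The fluctuation.* Subtracting the two recursions gives
$$e_{\tau+1}-\bar e_{\tau+1}=AK_\tau(e_\tau-\bar e_\tau)+g_\tau AZ_\tau\bar e_\tau.$$
Therefore
$$\frac{\alpha_t}E(e_t-\bar e_t)_l=\sum_{\tau=t_0}^{t-1}g_\tau\,\Phi_{\tau,l}\,Z_\tau\,\frac{\alpha_t\bar e_\tau}E.$$
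The matrix $\Phi_\tau$ depends only on masks later than $\tau$. The sum is thus a martingale when the masks are revealed in the order $M_{t-1},\dots,M_{t_0}$.

By Hoeffding's lemma, (15) and (16), inequality (12) applies with $v\le\nu_{t,l}^2/q^2$. Also $\|K_\tau\|_2\le1/q$ and $W\le C\Lambda$, so $1\le\nu_{t,l}\le e^{C\Lambda}$ always. Taking $a=4\Lambda$ in (12), we get
$$\alpha_t|(e_t-\bar e_t)_l|\le CE\sqrt\Lambda\,\nu_{t,l}$$
except with probability $e^{-4\Lambda}$. Add (15) and take a union bound over the at most $np\le e^\Lambda$ pairs $(t,l)$. $\blacksquare$

## 6 Lower Bound Above the Critical Rate

We now prove Theorem 1(b). Here $\mathcal R>1$, and hence $L>1$. By continuity, fix $0<\eta<\min\{\delta,R,1/4\}$ such that
$$\beta:=(1-2\eta)\,\mathcal R(\delta-\eta,R-\eta,L)>1.$$
Put $R_0=R-\eta$. Choose an integer $d\ge2$, and then an integer $k$, such that
$$e^{-2\eta^2d}\le\eta/2,\qquad R_0^2+L^2/d\le R^2,\qquad d\,e^{-2\eta^2k}\le\eta/2. \tag{17}$$
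These choices depend only on $\delta,R,L$. Define the $d\times d$ matrix
$$S=R_0I+(L-R_0)\mathbf 1\mathbf 1'/d,\qquad\text{so that}\qquad S^2=R_0^2I+(L^2-R_0^2)\mathbf 1\mathbf 1'/d.$$
It has spectral norm $L$ and row norms at most $R$.

### 6.1 The Influence Graph

Let $H=\lfloor c_0\min\{s,\log p\}\rfloor$, for a small constant $c_0$. Take $H$ disjoint complete $dk$-ary trees of height $H$. Each vertex $v$ carries a group of $d$ covariates $w^v_t\in\mathbb R^d$, with normalized sum $U^v_t=\mathbf 1'w^v_t/\sqrt d$.

The leaves are white noise. The children of every other vertex $v$ are split into $d$ bundles of size $k$, and
$$w^v_{t+1}=S\,Y^v_t+\epsilon^v_t,\qquad (Y_t^v)_i=\frac1{\sqrt k}\sum_{v'\in\text{ bundle }i\text{ of }v}U_t^{v'}.$$
Add a white noise covariate $a_t$ and a target covariate
$$y_{t+1}=\theta a_t+\frac R{2\sqrt H}\sum_{\text{roots }v}U_t^v+\epsilon_t^y,\qquad0\le\theta\le R/2.$$
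All unused covariates are isolated white noise. Call the resulting transition matrix $B_\theta$.

The block of rows belonging to a non-leaf vertex equals $S$ times a matrix with orthonormal rows. These blocks and the row of $y$ use disjoint sets of columns. Hence $\|B_\theta\|_2\le L$ and $\|B_\theta\|_{2\to\infty}\le R$.

Each row has at most $\max\{d^2k,Hd+1\}$ nonzero entries, and at most $2+2Hd(dk)^H$ covariates are used. Moreover $B_\theta^{H+2}=0$, so $\vartheta_1(B_\theta)\le(H+2)L^{H+1}$. For small $c_0$ and $p\ge s\ge C$, the construction therefore fits in dimension $p$, with $H\ge1$, $B_\theta\in\mathcal B$ and $\vartheta_1(B_\theta)\le p$.

### 6.2 Growth of the Conditional Variance

For $t\ge1$, the *cone* of $(v,t)$ consists of the vectors $w^{v'}_{t-i}$, where $0\le i<t$ and $v'$ lies $i$ levels below $v$. Let $\mathsf V(v,t)$ be the conditional variance of $U_t^v$ given the masks and the observed entries of its cone. By Gaussianity, it is a function only of the masks in the cone.

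**Lemma 7.** *Let $j$ be the smaller of $t-1$ and the height of $v$. Then*
$$\mathbb P\big[\mathsf V(v,t)<(\delta-\eta)\beta^j\big]\le\eta.$$

**Proof.** By Hoeffding's inequality and (17), except with probability $\eta/2$,
$$\text{at most }(1-\delta+\eta)d\text{ entries of }w_t^v\text{ are observed}. \tag{18}$$
We use induction on $j$. If $j=0$, the cone consists of $w_t^v\sim\mathcal N(0,I)$ alone. Then $\mathsf V(v,t)$ is the fraction of its entries that are missing, and the claim follows.

Let $j\ge1$. Call a child $v'$ *good* if $\mathsf V(v',t-1)\ge(\delta-\eta)\beta^{j-1}$. The cones of the children are independent, and each child is good with probability at least $1-\eta$. By Hoeffding's inequality and (17), except with probability $\eta/2$, every bundle contains at least $(1-2\eta)k$ good children. Assume this event and (18).

Condition on the observations in the children's cones. The entries of $Y^v_{t-1}$ are then independent Gaussians, each with variance at least
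$$\lambda=(1-2\eta)(\delta-\eta)\beta^{j-1}.$$
So $w_t^v$ is conditionally Gaussian with covariance at least $\lambda S^2$. Conditioning further on its observed entries amounts to subtracting the best linear predictor. Thus
$$\mathsf V(v,t)\ge\lambda\,\min_u\ \frac1d(\mathbf 1-u)'S^2(\mathbf 1-u),$$
where $u$ ranges over vectors supported on the observed entries.

Let $g=\mathbf 1'u/d$. By Cauchy–Schwarz and (18), $\|u\|_2^2/d\ge g^2/(1-\delta+\eta)$. Hence
$$\frac1d(\mathbf 1-u)'S^2(\mathbf 1-u)=L^2(1-g)^2+R_0^2\Big(\frac{\|u\|_2^2}d-g^2\Big)\ge L^2(1-g)^2+g^2\,\frac{\delta-\eta}{1-\delta+\eta}\,R_0^2.$$
The right side is the quadratic (4) with parameters $(\delta-\eta,R_0,L)$. Therefore
$$\mathsf V(v,t)\ge\lambda\,\mathcal R(\delta-\eta,R_0,L)=(\delta-\eta)\beta^j.\qquad\blacksquare$$

**Proof of Theorem 1(b).** Reveal the entire sequence $(a_t)$ to the estimator, and let $\mathbb P_\theta$ be the law of the enlarged data. The target $y$ influences no covariate. So the law of all data other than the observed values of $y$ does not depend on $\theta$. Condition on those data, including all masks.

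Distinct pairs (root, time) have disjoint cones, driven by disjoint sets of innovations. Tree variables outside the cones with $t\le n-1$ are independent of all these cones. Thus $y_2,\dots,y_n$ are conditionally independent Gaussians. The parameter shifts the mean of $y_{t+1}$ by $\theta a_t$, and its variance is
$$\varsigma_t^2=1+\frac{R^2}{4H}\sum_{\text{roots }v}\mathsf V(v,t).$$
The value $y_1$ carries no information, because $a_0=0$.

The $H$ trees are independent. By Lemma 7 and Hoeffding's inequality, $\varsigma_t^2\ge c\beta^{\min\{H,t-1\}}$ except with probability $e^{-2\eta^2H}$. Always $\varsigma_t^2\ge1$, and $a_t$ is independent of $\varsigma_t$. Consequently
$$\mathrm{KL}(\mathbb P_\theta\|\mathbb P_0)\le\frac{\theta^2}2\sum_{t=1}^{n-1}\mathbb E\,\varsigma_t^{-2}\le C_1\theta^2\big(1+ne^{-cH}\big).$$

Choose
$$\theta^2=\min\Big\{\frac{R^2}4,\ \frac1{8C_1(1+ne^{-cH})}\Big\}\ \ge\ c\min\Big\{1,\frac{e^{cH}}n\Big\}.$$
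By Pinsker's inequality, $\mathbb P_\theta$ and $\mathbb P_0$ are within $1/4$ in total variation. Under one of these two laws, any estimate of the entry $\theta$ therefore errs by at least $\theta/2$ with probability at least $3/8$. $\blacksquare$

## 7 Conclusions

We determined the missing rate at which sparse transition matrix estimation passes from polynomial to exponential sample complexity. It depends only on the bounds on the row norm and the spectral norm. Below this rate, missing data cost only logarithmic factors in the error after a polynomial burn-in, with no mixing assumption. Above it, a single influence in an otherwise known stable system can be exponentially hard to detect.

We have not treated the boundary case $\delta=\delta_c$, and we have not optimized the logarithmic factors or the exponent $2m+1$. Whether a polynomial-time estimator can reach $\delta_c$ remains open.

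## A Proof of Lemma 3

There are at most $e^{6D}$ pairs $(i,b)$ with $b\in\mathcal G$. Throughout the appendices, each inequality for a fixed pair is applied with failure probability at most $Ce^{-10D}$. A union bound over all pairs, and over at most $n\le e^D$ further indices, then holds with high probability.

*Condition (C1).* Each entry of $w_t$ is a linear form in $\epsilon$ with coefficient norm at most $G\sqrt n$. By (3), with high probability,
$$\|w_t\|_2\le CG\sqrt{np\Lambda}\le e^\Lambda\qquad\text{for all }t.$$
The bound on $B_0^k\epsilon_t$ follows in the same way from $\|B_0^k\|_2\le L^k$. Then $\mathcal E(B^\circ)\le2pe^{-4\Lambda}(1+e^\Lambda)\le1/n$, and hence $|\xi_{t,i}-\alpha_t\epsilon_{t,i}|\le1/n$.

*Condition (C2).* Let $F(u)=\sum_{t=1}^{n-1}(u'x_t)^2$. We first show that, with high probability, all $u=b_i^\circ-b$ satisfy
$$F(u)\ge cn\|u\|_2^2,\qquad\max_{t\le n}(u'x_t)^2\le\frac{CD\Lambda}nF(u). \tag{19}$$
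This step needs only $n\ge CD\Lambda$. Apply Proposition 5 with $d=CD$, noting that $h\ge2d$. The first inequality follows by taking $T=\lfloor n/2\rfloor$, since $\alpha_t=1$ up to that time.

For $t\le n-h$, take $T=t+h-1$. All $\tau\le T$ satisfy $\alpha_\tau\ge\alpha_t/e$, so $(u'x_t)^2\le9e^2dF(u)/h$. For $t>n-h$, we have $\alpha_t\le e^{1-2\Lambda}\le e^{-\Lambda}$, so $(u'x_t)^2\le\|u\|_2^2\le CF(u)/n$. This proves (19).

Now condition on the trajectory. The number of times in $[1,n-1]$ with label $j$ is binomial with mean at most $N/2$. So $|\mathcal T_j|\le N$ for all $j$ with high probability.

Each time $1\le t<n$ belongs to $\mathcal T_j$ with probability
$$\frac1{2JW}\Big(1-\frac1{2W}\Big)^W\ge\frac1{4JW}.$$
These events are independent within each residue class modulo $W+1$. Apply (11) to each class and sum:
$$F_j(u)\ge\frac{F(u)}{8JW}-10D(W+1)\max_t(u'x_t)^2\ge\frac{F(u)}{16JW}.$$
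The last step uses (19) and $n\ge Cs^2\Lambda^6$. Thus $F(u)/n\le16F_j(u)/N$, and (C2) follows from (19).

*Condition (C3).* Condition on the labels. The sum $\sum_{t\in\mathcal T_j}(u'x_t)\alpha_t\epsilon_{t,i}$ is a martingale to which (12) applies with $v\le CF_j(u)$. Take $a=10D$. On (C1), we have $\log(1+v)\le C\Lambda$, so the sum is at most $C\sqrt{D(1+F_j(u))}$ in absolute value. Replacing $\alpha_t\epsilon_{t,i}$ by $\xi_{t,i}$ changes it by at most $\sqrt{F_j(u)/n}$, by Cauchy–Schwarz. $\blacksquare$

## B Proof of Lemma 4

Fix $i$ and $b$. Write $u=b_i^\circ-b$, $v=b_i^\circ+b$, $\sigma=\sigma_j$, $F_j=F_j(u)$ and $\xi_t=\xi_{t,i}$. By (C1), $|\xi_t|\le\sigma$. All sums over $t$ run over $\mathcal T_j$. With $e_t$ and $Z_t$ as in the proof of Proposition 6, set
$$\zeta_t=\alpha_t(z_t-w_t)=-\alpha_tZ_te_t.$$
When $\omega_t=1$ the response is observed, and $\alpha_t(\bar w_{t+1,i}-b'z_t)=u'x_t+\xi_t-b'\zeta_t$. Expanding the squares gives
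$$T_i(b,b_i^\circ)=\sum_t\omega_t\Big[(u'x_t)^2+2(u'x_t)\xi_t-2(u'x_t)(b'\zeta_t)+2\xi_t(u'\zeta_t)-Q_t\Big], \tag{20}$$
where
$$Q_t=(u'\zeta_t)(v'\zeta_t)-\frac{\delta\alpha_t^2}{q^2}\sum_lu_lv_l\,(M_t)_{ll}\,e_{t,l}^2.$$

*The first two terms.* Given $\mathcal F_j$, each $\omega_t$ is the same function of the masks in its own window. So the $\omega_t$ are i.i.d. Bernoulli variables, with some mean $\pi$. By Proposition 6 and Markov's inequality, each condition in (8) fails with probability at most $1/4$. The mask $M_{t+1}$ is independent of $\nu_t$, so $\pi\ge q/2$.

By (11), (C2) and $N\ge CD^2\Lambda$,
$$\sum_t\omega_t(u'x_t)^2\ge\frac q4F_j-10D\max_t(u'x_t)^2\ge\frac q8F_j.$$
For the second term, write $\omega_t=\pi+(\omega_t-\pi)$. Apply (C3) to the first part and Hoeffding's inequality to the second. This gives
$$\Big|\sum_t\omega_t(u'x_t)\xi_t\Big|\le C\sigma\sqrt{D(1+F_j)}.$$

*The last three terms.* Condition also on all masks of round $j$ except those at the anchors. This fixes $e_t$, $\nu_t$ and $\omega_t$, and leaves the masks $M_t$, $t\in\mathcal T_j$, i.i.d. Work on the event of Proposition 6, which is determined by this conditioning.

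If $\omega_t=1$, then (8), $\|u\|_2,\|v\|_2\le2R$ and $b=(v-u)/2$ give
$$\|\alpha_te_t\odot u\|_2\le C\sigma\|u\|_2,\qquad\|\alpha_te_t\odot v\|_2\le C\sigma,\qquad\|\alpha_te_t\odot b\|_2\le C\sigma.$$
Hence $u'\zeta_t$ is centered and sub-Gaussian with norm at most $C\sigma\|u\|_2$. Likewise, $v'\zeta_t$ and $b'\zeta_t$ are centered and sub-Gaussian with norm at most $C\sigma$.

Both parts of $Q_t$ have mean $r\alpha_t^2\sum_lu_lv_le_{t,l}^2$, so $Q_t$ is centered. Its first part is a product of sub-Gaussian variables. Its second part is bounded by $C\sigma^2\|u\|_2$, by Cauchy–Schwarz. So $Q_t$ has sub-exponential norm at most $C\sigma^2\|u\|_2$.

These variables are independent over $t$, and $|\mathcal T_j|\le N$ and $D\le N$. The inequalities of Hoeffding and Bernstein yield
$$\Big|\sum_t\omega_t(u'x_t)(b'\zeta_t)\Big|\le C\sigma\sqrt{DF_j},$$
$$\Big|\sum_t\omega_t\xi_t(u'\zeta_t)\Big|+\Big|\sum_t\omega_tQ_t\Big|\le C\sigma^2\|u\|_2\sqrt{ND}.$$

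*Conclusion.* Substitute these bounds in (20) and use the arithmetic–geometric mean inequality:
$$T_i(b,b_i^\circ)\ge\frac q{16}F_j-C\sigma^2D-C\sigma^2\|u\|_2\sqrt{ND}.$$
Since $\|u\|_2\le2R$ and $D\le N$, the subtracted terms total at most $C\sigma^2\sqrt{ND}$. Alternatively, (C2) gives $\|u\|_2\sqrt N\le C\sqrt{F_j}$, so they total at most $\frac q{32}F_j+C\sigma^4D$. A union bound over $(i,b)$ completes the proof. $\blacksquare$

## C Proof of Theorem 1(c)

Keep $D$, $\mathcal G$, $B^\circ$, $\alpha_t$ and $\xi_{t,i}$ as in Section 4. The bound $\|w_t\|_2\le e^\Lambda$, the rounding bounds and (19) do not use $\delta<\delta_c$. They hold with high probability under the present assumption on $n$.

Let $\hat B$ minimize (9), now with the statistic
$$T_i(b,\tilde b)=\sum_{t=1}^{n-1}\omega_t\alpha_t^2\big[(\bar w_{t+1,i}-b'\bar w_t)^2-(\bar w_{t+1,i}-\tilde b'\bar w_t)^2\big].$$
Here $\omega_t$ indicates that $w_{t+1,i}$ and all entries of $w_t$ in $\operatorname{supp}(b)\cup\operatorname{supp}(\tilde b)$ are observed. These indicators are independent of the trajectory and have a common mean $\pi\ge q^{2s+1}$. They are mutually independent for $t$ of a given parity.

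Take $\tilde b=b_i^\circ$ and $u=b_i^\circ-b$, and put $F_\omega=\sum_t\omega_t(u'x_t)^2$. Apply (11) to each parity. By (19) and $n\pi\ge CD^2\Lambda$,
$$F_\omega\ge\frac\pi2F(u)-20D\max_t(u'x_t)^2\ge\frac\pi4F(u)\ge c\,q^{2s+1}n\|u\|_2^2.$$
The argument for (C3), applied conditionally on the masks, gives
$$T_i(b,b_i^\circ)=F_\omega+2\sum_t\omega_t(u'x_t)\xi_{t,i}\ge F_\omega-C\sqrt{D(1+F_\omega)}\ge\frac12F_\omega-CD.$$
Both bounds hold for all $(i,b)$ with high probability.

As in the derivation of (10), antisymmetry and minimality imply $F_\omega\le CD$ when $b$ is the $i$-th row of $\hat B$. Hence $\|\hat B-B^\circ\|_{2\to\infty}^2\le Cq^{-2s-1}D/n$. Since $\|B^\circ-B_0\|_{2\to\infty}\le1/n$, the claim follows. $\blacksquare$
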